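\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\def\T{{\mathrm{\scriptstyle T}}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\title{Exact recovery of sparse characteristics of a precision matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Many predictive models use a $p\times p$ precision matrix $\Omega_*$ only through a sparse characteristic $\Omega_*B$, where $B$ has $b$ columns. We show that when $B$ is known, fitting a precision matrix can remove all error in the characteristic apart from one scale factor. Let the characteristic be random, with about $s$ nonzero entries per column, and let $\Omega_*^{-1}$ be any well-conditioned correlation matrix whose graph has a spectral gap. If $b$ lies between $\max(s,p/s)$ and $p$, with polylogarithmic margins, then with high probability the convex penalized likelihood estimator of Molstad and Rothman returns an exact multiple of $\Omega_*B$, whatever sample covariance matrix it is given. After rescaling with $n\ge1$ observations, its relative squared error is of order $1/(nb)$. If instead $b\le s/2$, every estimator has relative squared error at least of order $s/(n+p)$, even after the best rescaling. For $s\ge p^{1/2}$ this locates a transition to exact recovery up to logarithmic factors.
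\end{abstract}

\section{Introduction}
A precision matrix $\Omega_*=\Sigma_*^{-1}$ often enters a prediction rule only through a product $\Theta_*=\Omega_*B$, where $B\in\mathbb{R}^{p\times b}$. The columns of $B$ are mean differences in discriminant analysis, covariances between predictors and responses in regression, and expected returns or factor exposures in portfolio allocation. When $p$ is large, the usual approach is to assume that $\Theta_*$ is sparse and estimate it directly (Cai and Liu, 2011; Fan et al., 2012; Mai et al., 2012; Chen et al., 2016). A typical estimator is
\begin{equation}\label{direct}
\argmin_{\Theta\in\mathbb{R}^{p\times b}}\left\{\tfrac12\tr(\Theta^\T S\Theta)-\tr(B^\T\Theta)+\lambda|\Theta|_1\right\},
\end{equation}
where $S$ is the sample covariance matrix of $n$ observations and $|\Theta|_1=\sum_{i,j}|\Theta_{ij}|$. With $s$ nonzero entries per column, using $S$ in place of $\Sigma_*$ costs a relative squared error of order $s\log p/n$. Li et al.\ (2022) showed that for one column this cost is unavoidable in the minimax sense, even when $B$ comes from a far larger sample than $S$.

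Molstad and Rothman (2018) proposed to fit a whole precision matrix while penalizing the characteristic. For the product $\Omega_*B$, their estimator is
\begin{equation}\label{MR}
\hat\Omega=\argmin_{\Omega\in\mathbb{S}^p_+}\left\{\tr(S\Omega)-\log\det(\Omega)+\lambda|\Omega B|_1\right\},
\end{equation}
where $\mathbb{S}^p_+$ denotes the symmetric positive definite $p\times p$ matrices. Their bounds require $B$ to have rank $p$ and have the familiar dependence on $\log p/n$. They leave open whether fitting a precision matrix can give a faster rate for the characteristic than estimating it directly.

We show that it can. If $B$ has enough columns, which may be far fewer than $p$, then $\hat\Omega B$ is exactly proportional to $\Omega_*B$, so the sample is needed for one scalar only. The reason is that a symmetric $\Omega_*$ forces
\begin{equation}\label{symm}
B^\T\Theta_*=\Theta_*^\T B.
\end{equation}
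These are $b(b-1)/2$ linear equations, free of sampling error, in about $sb$ nonzero unknowns. The estimator \eqref{MR} obeys them and \eqref{direct} ignores them.

Recovering a sparse $\Theta_*$ from $B=\Sigma_*\Theta_*$ is also a dictionary learning problem. Exact methods for a square dictionary need more than $p$ columns (Spielman et al., 2012; Sun et al., 2015; Luh and Vu, 2016), as do the local optimality results for $L_1$ criteria of Gribonval and Schnass (2010) and Geng et al.\ (2011). This is unavoidable for an unrestricted invertible dictionary, because for $b\le p$ every coefficient matrix of rank $b$ fits the data. Convex programs give exact recovery when the eigenvectors of the dictionary are known, so that it has $p$ free parameters (Wang and Chi, 2016; Ye and Mateos, 2024). Here the dictionary has order $p^2$ free parameters, and a convex program recovers the coefficients from as few as $p^{1/2}$ columns, up to logarithms, although the dictionary itself is not identifiable.

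\section{Proposed method}
When $p$ is large, \eqref{MR} may have no solution, but its estimate of the characteristic is still well defined. Suppose that $B$ has rank $b<p$, and let the columns of $B_\perp$ be an orthonormal basis of the null space of $B^\T$. Taking a Schur complement, each $\Omega\in\mathbb{S}^p_+$ has a unique representation
\begin{equation}\label{schur}
\Omega=\Theta(B^\T\Theta)^{-1}\Theta^\T+B_\perp\Omega_0B_\perp^\T,\qquad
\det(\Omega)=\frac{\det(B^\T\Theta)\det(\Omega_0)}{\det(B^\T B)}.
\end{equation}
Here $\Theta=\Omega B$ and $\Omega_0$ vary freely subject to $B^\T\Theta\in\mathbb{S}^b_+$ and $\Omega_0\in\mathbb{S}^{p-b}_+$. The condition on $B^\T\Theta$ is classical in quasi-Newton methods (Schnabel, 1983). The objective in \eqref{MR} splits into a function of $\Theta$ and a function of $\Omega_0$, so we define
\begin{equation}\label{est}
\hat\Theta=\argmin_{\Theta:\,B^\T\Theta\in\mathbb{S}^b_+}
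\left[\tr\{\Theta^\T S\Theta(B^\T\Theta)^{-1}\}-\log\det(B^\T\Theta)+\lambda|\Theta|_1\right].
\end{equation}
For $\lambda>0$ and any positive semidefinite $S$, a minimizer exists because the objective diverges at infinity and at the boundary of its domain. Whenever $\hat\Omega$ exists, $\hat\Omega B$ solves \eqref{est}. Any choice of $\Omega_0$ in \eqref{schur} completes $\hat\Theta$ to a precision matrix. For $b=1$, \eqref{est} is proportional to the direct estimator of Fan et al.\ (2012), so the two approaches separate only when there are several columns.

We take $\lambda$ large and then undo the shrinkage by maximizing the likelihood along the ray through $\hat\Theta$. With $S_n=n^{-1}\sum_{i=1}^nX_iX_i^\T$, this gives
\begin{equation}\label{rescale}
\tilde\Theta=\frac{b}{\tr\{\hat\Theta^\T S_n\hat\Theta(B^\T\hat\Theta)^{-1}\}}\,\hat\Theta.
\end{equation}

\section{Computation}
The first term in \eqref{est} is a matrix fractional function, so the problem is convex. Under the conditions of Theorem \ref{exact} below, $\tilde\Theta$ does not depend on the matrix $S$ used in \eqref{est}. One may therefore take $S=I_p$ and $\lambda=b^{1/2}$, and solve \eqref{MR} by the algorithm of Molstad and Rothman (2018). One may also take $S=0$ and solve
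\[
\min\left\{|\Theta|_1-\log\det(B^\T\Theta):B^\T\Theta\in\mathbb{S}^b_+\right\}.
\]
This problem has no tuning parameter and can be solved by polynomial-time interior point methods (Vandenberghe et al., 1998). It is a convex relative of the Laplace likelihood used for sparse source separation (Zibulevsky and Pearlmutter, 2001).

\section{Statistical properties}
We let $\Sigma_*$ be deterministic, draw $\Theta_*$ from a standard sparse coding model, and set $B=\Sigma_*\Theta_*$. Write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Fix a constant $\kappa>1$.

\begin{assumption}\label{A1}
The eigenvalues of $\Sigma_*$ lie in $[\kappa^{-1},\kappa]$.
\end{assumption}

\begin{assumption}\label{A2}
The $(i,j)$th entry of $\Theta_*$ is $R_{ij}g_{ij}$, where all the factors are independent, $R_{ij}$ is Bernoulli with mean $s/p$, and the $g_{ij}$ are copies of a nonzero symmetric random variable $g$ with $E(g^2)=1$ and $E\exp(g^2/\kappa)\le2$.
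\end{assumption}

Neither $\Sigma_*$ nor $\Omega_*$ need be sparse, correlations need not be small, and the nonzero entries of $\Theta_*$ may be arbitrarily close to zero. Our results depend on two quantities:
\begin{align*}
\gamma&=\min\Big\{\sum_{i<l}\Sigma_{*il}^2(d_i-d_l)^2:\ \|d\|=1,\ \sum_id_i=0\Big\},\\
\epsilon&=\Big(\frac sb\Big)^{1/2}+\Big(\frac p{sb}\Big)^{1/2}+\Big(\frac bp\Big)^{1/2}+\max_i|\Sigma_{*ii}-1|.
\end{align*}
The first is the spectral gap of the graph weighted by the squared covariances. The last term of the second vanishes for standardized variables.

\begin{theorem}\label{exact}
There is a constant $K$, depending only on $\kappa$, with the following property. Under Assumptions \ref{A1} and \ref{A2}, if $p\ge K$ and $\epsilon(\log p)^K\le\gamma$, then there is an event of probability at least $1-p^{-10}$ on which $B$ has rank $b$ and, for every positive semidefinite $S$ and every positive $\lambda\ge b^{1/2}\|S\|$, the solution of \eqref{est} is unique and is a positive multiple of $\Theta_*$.
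\end{theorem}

For a correlation matrix with $\gamma$ bounded away from zero, the condition holds for large $p$ when
\[
(\log p)^{2K+1}\max(s,p/s)\le b\le p(\log p)^{-2K-1}.
\]
With $D=\diag(d)$, the sum defining $\gamma$ is $\|\Sigma_*D-D\Sigma_*\|_F^2/2$, and $\Sigma_*D-D\Sigma_*=\Sigma_*(D\Omega_*-\Omega_*D)\Sigma_*$. Hence $\gamma$ changes by at most a factor $\kappa^4$ if it is computed from $\Omega_*$. It is therefore bounded away from zero for graphical models on bounded-degree expanders with edge weights bounded away from zero. The proof of Theorem \ref{lower} shows the same for a typical dense precision matrix drawn from a Wishart distribution.

\begin{corol}\label{cor}
Suppose also that $X_1,\dots,X_n$ are independent ${\rm N}_p(0,\Sigma_*)$ vectors, independent of $\Theta_*$, where $n\ge1$. On the event in Theorem \ref{exact}, $\tilde\Theta=(nb/\chi)\Theta_*$, where, given $\Theta_*$, $\chi$ is chi-squared with $nb$ degrees of freedom. In particular, $\tilde\Theta$ has the support and signs of $\Theta_*$, and
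\[
\|\tilde\Theta-\Theta_*\|_F^2/\|\Theta_*\|_F^2=O_P\{(nb)^{-1}\}.
\]
\end{corol}

The upper limit on $b$ can be avoided by batching. If $b_0$ satisfies the condition of Theorem \ref{exact} and $b_0\le b\le p^2$, cover the columns by batches of size $b_0$ that share the first column, solve \eqref{est} in each, and match the scales on that column. This recovers a multiple of $\Theta_*$ with probability at least $1-p^{-8}$. When $B$ has rank $p$, as Molstad and Rothman (2018) assume, it recovers all of $\Omega_*$ up to scale.

We next allow $B$ to be replaced by an estimate. The same result covers a characteristic $\Omega_*\hat B$ that is only approximately sparse.

\begin{theorem}\label{stable}
The constant and the event in Theorem \ref{exact} can be chosen so that the following also holds on that event. For $S$ and $\lambda$ as in Theorem \ref{exact}, and every $\hat B$ with $\|\hat B-B\|\le(pb)^{-1/2}$, each solution $\hat\Theta$ of \eqref{est} with $\hat B$ in place of $B$ satisfies
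\[
\inf_{t>0}\|t\hat\Theta-\Theta_*\|_F\le(\log p)^K|\Omega_*(\hat B-B)|_1.
\]
\end{theorem}

This bound does not involve $n$. Finally, we show that many columns are necessary. Let $\mathcal{P}_c$ be the set of $\Sigma_*$ with eigenvalues in $[1/4,4]$, $\max_i|\Sigma_{*ii}-1|\le p^{-1/3}$ and $\gamma\ge c$.

\begin{theorem}\label{lower}
There are absolute constants $c,K>0$ with the following property. Suppose that Assumption \ref{A2} holds with $g$ standard normal, $p\ge K$, $(\log p)^K\le s\le p(\log p)^{-K}$ and $b\le s/2$. Let $X_1,\dots,X_n$ be as in Corollary \ref{cor}. Every estimator $\bar\Theta$ based on $(B,X_1,\dots,X_n)$ satisfies
\[
\sup_{\Sigma_*\in\mathcal{P}_c}{\rm pr}\left(\min_{t\in\mathbb{R}}\|t\bar\Theta-\Theta_*\|_F^2\ge\frac{cs}{n+p}\|\Theta_*\|_F^2\right)\ge0.9.
\]
\end{theorem}

The case $b=1$ applies to each column of any method that treats the columns separately, including \eqref{direct}. For $n\ge p$, the rate in Corollary \ref{cor} is smaller than this lower bound by a factor $sb$. Theorem \ref{exact} holds throughout $\mathcal{P}_c$. Thus, for $p^{1/2}\le s\le p(\log p)^{-K'}$ with $K'$ large, exact recovery becomes possible at $b\approx s$ up to logarithmic factors, and the convex estimator attains this threshold.

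The results have limits. We do not show that the requirement $b\ge p/s$ is necessary, and we do not compute $K$. Theorem \ref{stable} tolerates only polynomially small errors in $B$. The gap condition excludes the autoregressive and block diagonal matrices simulated by Molstad and Rothman (2018). Some connectivity condition is needed: multiplying one block of a block diagonal $\Sigma_*$ by a number near one, and dividing the corresponding rows of $\Theta_*$ by it, leaves $B$ unchanged.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1:19--42.

Cai, T. and Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. \emph{J. Am. Statist. Assoc.}, 106:1566--1577.

Chen, X., Xu, M., and Wu, W. B. (2016). Regularized estimation of linear functionals of precision matrices for high-dimensional time series. \emph{IEEE Trans. Signal Process.}, 64:6459--6470.

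Erd\H{o}s, L., Knowles, A., and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e}, 14:1837--1926.

Fan, J., Feng, Y., and Tong, X. (2012). A road to classification in high dimensional space: the regularized optimal affine discriminant. \emph{J. R. Statist. Soc. B}, 74:745--771.

Geng, Q., Wang, H., and Wright, J. (2011). On the local correctness of $L^1$ minimization for dictionary learning. arXiv:1101.5672.

Gribonval, R. and Schnass, K. (2010). Dictionary identification: sparse matrix-factorization via $\ell_1$-minimization. \emph{IEEE Trans. Inform. Theory}, 56:3523--3539.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory}, 57:1548--1566.

Hitczenko, P. (1990). Best constants in martingale version of Rosenthal's inequality. \emph{Ann. Probab.}, 18:1656--1668.

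Li, S., Cai, T. T., and Li, H. (2022). Estimation and inference with proxy data and its genetic applications. arXiv:2201.03727.

Luh, K. and Vu, V. (2016). Dictionary learning with few samples and matrix concentration. \emph{IEEE Trans. Inform. Theory}, 62:1516--1527.

Mai, Q., Zou, H., and Yuan, M. (2012). A direct approach to sparse discriminant analysis in ultra-high dimensions. \emph{Biometrika}, 99:29--42.

Molstad, A. J. and Rothman, A. J. (2018). Shrinking characteristics of precision matrix estimators. \emph{Biometrika}, 105:563--574.

Rudelson, M. (1999). Random vectors in the isotropic position. \emph{J. Funct. Anal.}, 164:60--72.

Schnabel, R. B. (1983). Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado.

Spielman, D. A., Wang, H., and Wright, J. (2012). Exact recovery of sparsely-used dictionaries. arXiv:1206.5882.

Sun, J., Qu, Q., and Wright, J. (2015). Complete dictionary recovery over the sphere. arXiv:1504.06785.

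Vandenberghe, L., Boyd, S., and Wu, S.-P. (1998). Determinant maximization with linear matrix inequality constraints. \emph{SIAM J. Matrix Anal. Appl.}, 19:499--533.

Wang, L. and Chi, Y. (2016). Blind deconvolution from multiple sparse inputs. \emph{IEEE Signal Process. Lett.}, 23:1384--1388.

Ye, C. and Mateos, G. (2024). Blind deconvolution on graphs: exact and stable recovery. arXiv:2409.12164.

Zibulevsky, M. and Pearlmutter, B. A. (2001). Blind source separation by sparse decomposition in a signal dictionary. \emph{Neural Comput.}, 13:863--882.
\par}

\clearpage
\begin{center}\Large Supplementary Material\end{center}

\section{Proofs}
\subsection{Notation}
We drop the asterisks, so that $B=\Sigma\Theta$. Let $\G$ be the support of $\Theta$, and let $\theta_j$ be its $j$th column, with support $T_j$. For a matrix $M$, write $M_j$ for its $j$th column, $M_J$ for its columns in $J$, $M^\circ$ for $M$ with its diagonal set to zero, and $\|M\|_\infty$ for its largest absolute entry. The notation $[M]_\G$ or $[v]_{T_j}$ sets the entries outside the indicated set to zero, and $\ip M{M'}=\tr(M^\T M')$. Constants implied by $\lesssim$ depend only on $\kappa$. Put
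\[
\rho=s/p,\quad k=b\rho,\quad k_J=|J|\rho,\quad \eta=\epsilon/\gamma,\quad
\Delta_J=k_J^{-1}\Theta_J\Theta_J^\T-I_p,\quad \Lambda=s^{-1}\Theta^\T\Sigma\Theta-I_b.
\]
The definition of $\epsilon$ and the bound $\gamma\le2\kappa^2$ give the following inequalities, which we use without comment:
\[
\rho s\le\epsilon^2k,\qquad 1\le\epsilon^2k,\qquad k\le\epsilon^2s,\qquad \epsilon\lesssim\eta.
\]

If no constant $K$ worked in Theorems \ref{exact} and \ref{stable}, the counterexamples for $K=1,2,\dots$ would form a sequence with $p\to\infty$ and $\eta(\log p)^a\to0$ for every $a$. It therefore suffices to prove the conclusions for large $p$ along any such sequence, with some fixed power of $\log p$ in Theorem \ref{stable}.

We use a moment version of the stochastic domination notation of Erd\H{o}s et al.\ (2013). Write $\zeta\prec z$, or $\zeta=O_\prec(z)$, if for each $a\ge1$ there is a $C$ such that $\|\zeta\|_{L_q}\le(\log p)^Cz$ for $q=(\log p)^a$ and all large $p$. Such bounds are uniform over indices and deterministic arguments. They are preserved by sums, products and maxima of polynomially many terms. By conditioning, a bound for deterministic arguments also holds for independent random ones.

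An event is \emph{overwhelming} if, for each $a$, its complement eventually has probability at most $\exp\{-(\log p)^a\}$. If $\zeta\prec\eta$, then $|\zeta|\le c$ is overwhelming for each fixed $c>0$. By the Cauchy--Schwarz inequality, a variable that is $O_\prec(p^C)$ contributes less than any power of $p$ off an overwhelming event. Objects constructed only on such an event are set to zero where the construction fails.

Finally, $\partial_{lj}\zeta$ denotes the change in a function $\zeta$ of $\Theta$ when $R_{lj}$ is replaced by $1-R_{lj}$. This replacement adds $xe_le_j^\T$ to $\Theta$, where $x=\pm g_{lj}\prec1$.

\subsection{Proof of Theorems \ref{exact} and \ref{stable}}
Standard sparse recovery arguments do not apply to \eqref{symm}. Its coefficients depend on $\Theta$, and it has solutions such as $e_ie_i^\T B$ with at most one nonzero entry per column. We split the columns in two and show that each half of any solution is a combination of a few test matrices that depend on that half of $\Theta$ alone. The other half then supplies independent randomness, as fresh batches do in the method of Gross (2011). We begin with two consequences of classical inequalities.

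\begin{lemma}\label{conc}
Let $q\ge\max(2,\log p)$.

(i) Let $\zeta$ be a function of $\Theta$, and let $E_I$ denote expectation over the columns in $I$. Then ${\rm var}(\zeta)\le\rho E\sum_{l,j}(\partial_{lj}\zeta)^2$ and
\[
\|\zeta-E_I\zeta\|_{L_q}\lesssim q^2\Big\|\Big\{\rho\sum_{l}\sum_{j\in I}(\partial_{lj}\zeta)^2\Big\}^{1/2}+\max_l\max_{j\in I}|\partial_{lj}\zeta|\Big\|_{L_q}.
\]

(ii) Let $Y_j$ be independent positive semidefinite matrices of order at most $p^2$. Let $m=\|\sum_jEY_j\|$ and let $y$ be the $L_q$ norm of $\max_j\|Y_j\|$. The $L_q$ norm $w$ of $\|\sum_j(Y_j-EY_j)\|$ satisfies $w\lesssim q\{(my)^{1/2}+y\}$.
\end{lemma}

\begin{proof}
For (i), condition on the columns outside $I$ and reveal the remaining pairs $(R_e,g_e)$ one at a time, generating a filtration $\mathcal{F}_e$. We have $\zeta=\zeta|_{R_e=0}+R_eD_e$, where the first term is free of $(R_e,g_e)$ and $D_e=\pm\partial_e\zeta$ is free of $R_e$. The martingale increments $d_e$ therefore satisfy
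\[
E(d_e^2\mid\mathcal{F}_{e-1})\le\rho E(D_e^2\mid\mathcal{F}_{e-1}),\qquad
|d_e|\le2\max_fE\big(\max_{e'}|D_{e'}|\mid\mathcal{F}_f\big).
\]
This gives the variance bound. The martingale Rosenthal inequality (Hitczenko, 1990) bounds $\|\sum d_e\|_{L_q}$ by $Cq$ times the sum of the $L_q$ norms of $\{\sum E(d_e^2\mid\mathcal{F}_{e-1})\}^{1/2}$ and $\max|d_e|$. Now use Doob's maximal inequality and its dual form (Burkholder, 1973), $\|\sum E(D_e^2\mid\mathcal{F}_{e-1})\|_{L_{q/2}}\le(q/2)\|\sum D_e^2\|_{L_{q/2}}$.

Part (ii) is the argument of Rudelson (1999). Symmetrization and the noncommutative Khintchine inequality bound $w$ by $Cq^{1/2}$ times the $L_q$ norm of $\|\sum Y_j^2\|^{1/2}$. Hence $w\lesssim\{qy(m+w)\}^{1/2}$.
\end{proof}

\begin{lemma}\label{basic}
For a deterministic vector $u$ and matrix $A$, for $j\ne j'$, and for $|J|\ge b/8$,

(i) $u^\T\theta_j\prec\rho^{1/2}\|u\|+\|u\|_\infty$, $\|\Theta^\T u\|\prec k^{1/2}\|u\|$ and $\|\Theta\|\prec s^{1/2}$;

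(ii) $\|[B_j]_{T_{j'}}\|\prec\epsilon k^{1/2}$;

(iii) $\ip A{\Delta_J}\prec b^{-1/2}\|A\|_F+k^{-1/2}(\sum_i\max_lA_{il}^2)^{1/2}$;

(iv) $\|\Lambda\|\prec(b/p)^{1/2}+\max_i|\Sigma_{ii}-1|$.

\noindent Parts (i) and (iv) require only $k\ge1$ and $b\le p$.
\end{lemma}

\begin{proof}
The first bound is Lemma \ref{conc}(i). The scalar case of Lemma \ref{conc}(ii) gives the second, along with $\|\theta_j\|^2\prec s$ and $\|[u]_{T_j}\|^2\prec\rho\|u\|^2+\|u\|_\infty^2$. Its matrix case, applied to $\theta_j\theta_j^\T$, completes (i). Conditioning on $\theta_j$ gives $\|[B_j]_{T_{j'}}\|^2\prec\rho s+1$, which proves (ii).

For (iii), take $\zeta=\sum_{j\in J}\theta_j^\T A\theta_j$, so that $\partial_{lj}\zeta=x\{(A+A^\T)\theta_j\}_l+x^2A_{ll}$ for $j\in J$. By (i), these changes have sum of squares $O_\prec(k\|A\|_F^2+b\sum_lA_{ll}^2)$ and maximum $O_\prec(\rho^{1/2}\|A\|_F+\|A\|_\infty)$. Apply Lemma \ref{conc}(i) and divide by $k_J$.

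For (iv), Lemma \ref{conc}(i) gives $\theta_j^\T\Sigma\theta_j-\rho\tr(\Sigma)\prec s^{1/2}$. The off-diagonal part of $\Theta^\T\Sigma\Theta$ is four times the average, over all subsets $I$, of the matrix retaining only its $(I,I^c)$ block. Given $\Theta_I$, apply Lemma \ref{conc}(ii) to the outer products of the vectors $\Theta_I^\T\Sigma\theta_j$, $j\notin I$. Both $m$ and $y$ are $O_\prec(ks)$, so each block has norm $O_\prec\{(ks)^{1/2}\}$. Use Minkowski's inequality and $k/s=b/p$.
\end{proof}

\begin{lemma}\label{coercive}
Fix $J$ with $|J|\ge b/3$. With overwhelming probability, every $p\times|J|$ matrix $H$ that is supported on $\G$ and orthogonal to $\Theta_J$ satisfies
$\|B_J^\T H-H^\T B_J\|_F^2\gtrsim\gamma k\|H\|_F^2$.
\end{lemma}

\begin{proof}
Split $J$ into nearly equal parts $J_1$ and $J_2$. Mark the corresponding blocks by subscripts $(1)$ and $(2)$, and let $k_a=k_{J_a}$. Take $\|H\|_F=1$; all error terms below are uniform in $H$. It suffices to bound the block $B_{(1)}^\T H_{(2)}-H_{(1)}^\T B_{(2)}$. Conditioning on $T_j$, Lemmas \ref{conc}(ii) and \ref{basic}(ii) give
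\begin{equation}\label{rip}
\big\|(B_{(a)}B_{(a)}^\T-k_a\Sigma^2)_{T_j\times T_j}\big\|\prec\epsilon k,\qquad j\notin J_a.
\end{equation}

Let $v\mapsto M(v)$ be a linear map into the $p\times p$ matrices, independent of $\Theta_{(a)}$. Suppose that the suprema over unit $v$ of $\|M(v)\|_F$ and of $\|[M(v)^\circ\theta_j]_{T_j}\|$, $j\in J_a$, are $O_\prec(\nu_1)$ and $O_\prec(\nu_2)$. Since $E\|[M^\circ\theta_j]_{T_j}\|^2=\rho^2\|M^\circ\|_F^2$, Lemma \ref{conc}(ii) for these quadratic forms in $v$ gives
\begin{equation}\label{offdiag}
\sup_{\|v\|=1}\|[M(v)^\circ\Theta_{(a)}]_\G\|_F\prec(\rho k)^{1/2}\nu_1+\nu_2.
\end{equation}
We use two cases.

(a) For $M(v)=\Sigma\diag(v)\Sigma$ or $\Sigma^2\diag(v)$, we may take $\nu_1=\nu_2=1$, because $\|\theta_j\|_\infty+\|B_j\|_\infty\prec1$. The bound \eqref{offdiag} is then $O_\prec(\epsilon k^{1/2})$.

(b) For $M(H_{(1)})=B_{(1)}H_{(1)}^\T\Sigma$ and $a=2$, we may take $\nu_1=s^{1/2}$ and $\nu_2=\epsilon k$. Indeed, $\|H_{(1)}^\T B_j\|\prec\epsilon k^{1/2}$ by Lemma \ref{basic}(ii), the rows of $B_{(1)}$ in $T_j$ form a matrix of norm $O_\prec(k^{1/2})$ by \eqref{rip}, and the diagonal of $M$ has Euclidean norm $O_\prec(k^{1/2})$ by Lemma \ref{basic}(i). The bound \eqref{offdiag} is then $O_\prec(\epsilon k)$.

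Let $y_a$ be the diagonal of $H_{(a)}\Theta_{(a)}^\T$, so $\|y_a\|\prec k^{1/2}$. Using (b) and then (a),
\begin{align*}
\ip{B_{(1)}^\T H_{(2)}}{H_{(1)}^\T B_{(2)}}
&=\ip{H_{(1)}}{\Sigma\diag(y_2)\Sigma\Theta_{(1)}}+O_\prec(\epsilon k)\\
&=\sum_{i,l}\Sigma_{il}^2y_{1i}y_{2l}+O_\prec(\epsilon k).
\end{align*}
Write $H_{(a)}=\diag(d_a)\Theta_{(a)}+H_{(a)}^\perp$, with each row of $H_{(a)}^\perp$ orthogonal to the same row of $\Theta_{(a)}$. By Lemma \ref{basic}(iii), the rows of $\Theta_{(a)}$ have squared norms $k_a\{1+O_\prec(\epsilon)\}$, so $y_{ai}=k_ad_{ai}\{1+O_\prec(\epsilon)\}$. By (a),
\[
\|\Sigma H_{(a)}\|_F^2=\|\Sigma H_{(a)}^\perp\|_F^2+k_a\sum_{i,l}\Sigma_{il}^2d_{ai}^2+O_\prec(\epsilon).
\]
Let $\mathcal{E}=\sum_{i,l}\Sigma_{il}^2(d_{1i}-d_{2l})^2$. Combining the last two displays with \eqref{rip},
\[
\|B_{(1)}^\T H_{(2)}-H_{(1)}^\T B_{(2)}\|_F^2
=k_1\|\Sigma H_{(2)}^\perp\|_F^2+k_2\|\Sigma H_{(1)}^\perp\|_F^2+k_1k_2\mathcal{E}+O_\prec(\epsilon k).
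\]
The terms with $i=l$ show that $\|d_1-d_2\|^2\lesssim\mathcal{E}$, and hence $\sum_{i,l}\Sigma_{il}^2(d_{1i}-d_{1l})^2\lesssim\mathcal{E}$. If $t$ is the mean of $d_1$, then $\gamma\sum_i(d_{ai}-t)^2\lesssim\mathcal{E}$ for $a=1,2$. The three main terms thus sum to at least a constant times $\gamma k\|H-t\Theta_J\|_F^2\ge\gamma k$. This dominates the error with overwhelming probability.
\end{proof}

Call $H\in\mathbb{R}^{p\times b}$ \emph{admissible} if $B^\T H$ is symmetric and $\ip H\Theta=0$, and write $h=|[H]_{\G^c}|_1$. Fix a division of the columns into two halves whose sizes differ by at most one. From now on, $O_\prec(z)h$ denotes a quantity bounded by $Lzh$ for all $H$ under consideration simultaneously, on an overwhelming event, where $L\prec1$.

\begin{lemma}\label{atoms}
For each half $J$ there is a set $\mathcal{V}_J$ of at most $3p^2$ matrices, determined by $\Theta_J$ alone, with the following properties. Each $V\in\mathcal{V}_J$ either has one nonzero column and $\|V\|_F\le1$, or has $\|V\|_F\le\eta$. For each admissible $H$, the block $H_J$ is a linear combination of $\mathcal{V}_J$ whose absolute coefficients sum to $O_\prec(1)h$.
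\end{lemma}

\begin{proof}
Let $J$ be a half or the set of all columns, and define $\mathcal{L}(M)=k^{-1}[B_J(B_J^\T M-M^\T B_J)]_\G$. If $M'$ is supported on $\G$, then
\[
2k\ip{M'}{\mathcal{L}(M)}=\ip{B_J^\T M'-M'^\T B_J}{B_J^\T M-M^\T B_J}.
\]
Thus $\mathcal{L}$ maps into the space of matrices supported on $\G$ and orthogonal to $\Theta_J$. By Lemma \ref{coercive}, its restriction $\mathcal{L}_0$ to that space has an inverse of norm $O(1/\gamma)$.

For $(i,j)\notin\G$ with $j\in J$, let $v^{ij}$ minimize $\|B_{J\setminus j}^\T v\|$ over $v=e_i+w$ with $w$ supported on $T_j$. The fit and the residual of this least squares problem both have norm at most $\|B^\T e_i\|\prec k^{1/2}$. Hence $\|v^{ij}\|\prec1$ by \eqref{rip}. The $j$th column of $\mathcal{L}(v^{ij}e_j^\T)$ vanishes by the normal equations, and its column $j'\ne j$ is $-k^{-1}(B_{j'}^\T v^{ij})[B_j]_{T_{j'}}$. Lemma \ref{basic}(ii) gives $\|\mathcal{L}(v^{ij}e_j^\T)\|_F\prec\epsilon$. Therefore $W^{ij}=-\mathcal{L}_0^{-1}\mathcal{L}(v^{ij}e_j^\T)$ satisfies $\|W^{ij}\|_F\prec\eta$.

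For admissible $H$ we have $\mathcal{L}(H_J)=0$, and so
\begin{equation}\label{repr}
H_J=t_J\Theta_J+\sum_{(i,j)\notin\G,\,j\in J}H_{ij}(v^{ij}e_j^\T+W^{ij})
\end{equation}
for some scalar $t_J$. This is because $H_J$ minus the sum is supported on $\G$ and is annihilated by $\mathcal{L}$.

It remains to bound $t_J$. By Lemma \ref{basic}(iv), $\|\Theta_J\|_F^2$ is of order $sb$, while $\theta_j^\T v^{ij}\prec s^{1/2}$. For the set of all columns, $\ip H\Theta=0$ shows that the first term in \eqref{repr} has norm $O_\prec(b^{-1/2})h$. That representation then gives $\ip{H_J}{\Theta_J}/\|\Theta_J\|_F=O_\prec(\eta)h$ for each half $J$. The representation for the half now gives $\|t_J\Theta_J\|_F=O_\prec(\eta)h$. Let $\mathcal{V}_J$ consist of the $v^{ij}e_j^\T$ scaled to norm one, together with the nonzero $W^{ij}$ and $\Theta_J$ scaled to norm $\eta$.
\end{proof}

Set $P=(I_b+\Lambda)^{-1}$ if $\|\Lambda\|\le1/2$ and $P=I_b$ otherwise, and let $U=BP$. With overwhelming probability $U=sB(B^\T\Theta)^{-1}$, which is $s$ times the gradient of the log determinant in \eqref{est}.

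Call a $p\times b$ matrix function $\Phi$ of $\Theta$ \emph{regular} if it commutes with signed permutations of the columns and satisfies the following conditions.

(R1) $\|\Phi\|\prec s^{1/2}$, and $\|\Phi^\T u\|\prec k^{1/2}\|u\|$ for deterministic $u$.

(R2) $\|\partial_{lj}\Phi\|_F\prec1$, and the columns of $\partial_{lj}\Phi$ other than the $j$th together have Frobenius norm $O_\prec(\epsilon)$.

(R3) There is an $L\prec1$ such that, for all $W\in\mathbb{R}^{p\times b}$ and all sets $I$ of columns,
\[
\rho\sum_l\sum_{j\in I}\ip W{\partial_{lj}\Phi}^2\le\frac Ls\Big\{\epsilon^2k\|W\|_F^2+\sum_{j\in I}(U_j^\T WP_j)^2\Big\}.
\]

Finite linear combinations of regular functions, with bounded coefficients, are regular. Define $N(\Phi)=\rho^{-1}E(\Phi_j\theta_j^\T)=k^{-1}E(\Phi\Theta^\T)$, which has norm $O_\prec(1)$ by (R1). Since $E\Phi=0$, Lemma \ref{conc}(i) and (R3) with $W=ue_j^\T$ give
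\begin{equation}\label{entry}
u^\T\Phi_j\prec(k/s)^{1/2}\|u\|+y\quad\text{whenever}\quad\max_{l,j'}|u^\T\partial_{lj'}\Phi_j|\prec y.
\end{equation}
In particular, $u^\T\Phi_j\prec\|u\|$. This deduction does not use (R1).

Let $\sigma={\rm sign}(\Theta)$, which also satisfies Assumption \ref{A2}, and let $c_0=1/(5\kappa)$. For $i\ne l$ and large $p$,
\[
|\Sigma_{il}|\le(\Sigma_{ii}+\Sigma_{ll})/2-\kappa^{-1}\le1-4c_0.
\]
Fix an odd function $\psi$ with $|\psi|\le1-2c_0$, $|\psi'|\le1$, $|\psi''|\lesssim1$, and $\psi(z)=z$ for $|z|\le1-3c_0$.

\begin{lemma}\label{regular}
Let $M$ and $\Gamma$ be deterministic with $\|M\|+\|\Gamma\|\lesssim1$, and let $\Gamma$ have zero diagonal. Then $M\Theta$, $\sigma$ and $U$ are regular, as is the matrix $Z$ with entries
\begin{equation}\label{Z}
Z_{ij}=\frac{1-R_{ij}}{1-\rho}\left[\psi\{(\Sigma^\circ\sigma)_{ij}\}+(\Gamma\sigma)_{ij}\right].
\end{equation}
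Moreover, $\|N(U)-\Sigma\|\prec\epsilon$.
\end{lemma}

\begin{proof}
All four functions commute with signed permutations. The functions $M\Theta$, $\sigma$ and $Z$ act column by column. For them, (R2) and (R3) follow once the matrix $(\partial_{lj}\Phi_{ij})_{i,l}$ has norm $O_\prec(1)$. This is immediate for $M\Theta$ and $\sigma$, and so is (R1). For $Z$, the diagonal entries of that matrix are $O_\prec(1)$ and the others equal
\[
\frac{1-R_{ij}}{1-\rho}\left(\pm\left[\psi'\{(\Sigma^\circ\sigma)_{ij}\}\Sigma_{il}+\Gamma_{il}\right]+O(\Sigma_{il}^2)\right),
\]
with a sign that does not depend on $i$. A matrix with entries $O(\Sigma_{il}^2)$ has bounded absolute row and column sums, so the norm is $O_\prec(1)$. The columns of $Z$ are independent, with $\|Z_j\|\lesssim\|\sigma_j\|\prec s^{1/2}$ and $u^\T Z_j\prec\|u\|$. The variance bound in Lemma \ref{conc}(i) gives $E(u^\T Z_j)^2\prec\rho\|u\|^2$, so Lemma \ref{conc}(ii) yields (R1).

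Now take $\Phi=U-B=B(P-I_b)$. Since $\|P-I_b\|\prec\epsilon$, both bounds in (R1) hold with an extra factor $\epsilon$, which proves the last claim. For (R2) and (R3), all quantities are polynomially bounded, so we may work on the overwhelming event that $\|\Lambda\|\le1/2$ before and after every single replacement. With $\beta=B^\T e_l$, we have $\|\beta\|\prec k^{1/2}$ and
\[
\partial_{lj}\Lambda=s^{-1}\{x(e_j\beta^\T+\beta e_j^\T)+x^2\Sigma_{ll}e_je_j^\T\}.
\]
Thus $\|\partial_{lj}P\|_F\prec k^{1/2}/s$ and $\|\partial_{lj}\Phi\|_F\prec\epsilon$, proving (R2). The resolvent identity $\partial P=-P(\partial\Lambda)P+P(\partial\Lambda)(P+\partial P)(\partial\Lambda)P$ gives
\[
\partial_{lj}P=P\{c_1e_je_j^\T+c_2(e_j\beta^\T+\beta e_j^\T)+c_3\beta\beta^\T\}P,
\]
where $c_1,c_2\prec s^{-1}$ and $c_3\prec s^{-2}$. Let $Y=U^\T WP$. Then $\ip W{\partial_{lj}\Phi}$ equals
\[
x\{\Sigma W(P-I_b)\}_{lj}+x(\Sigma W\partial_{lj}P)_{lj}+c_2\{B(Y+Y^\T)\}_{lj}+c_3(BYB^\T)_{ll}+c_1Y_{jj}.
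\]
Uniformly over $\|W\|_F=1$, we have $\|Y\|_F\prec s^{1/2}$. The sums of squares of the first four terms over all $(l,j)$ are therefore $O_\prec(\epsilon^2)$, $O_\prec(bk/s^2)$, $O_\prec(1)$ and $O_\prec(bk/s^2)$. After multiplication by $\rho$, their total is $O_\prec(\rho+k^2/s^2)=O_\prec(\epsilon^2k/s)$. The fifth term contributes $O_\prec(\rho p/s^2)\sum_{j\in I}Y_{jj}^2$. Since $\rho p=s$ and $Y_{jj}=U_j^\T WP_j$, (R3) follows.
\end{proof}

The next lemma is the main step. It shows that, against admissible directions, a regular function can be replaced by a linear one.

\begin{lemma}\label{exchange}
If $\Phi$ is regular and $N=N(\Phi)$, then $\ip{\Phi-\Sigma N^\T\Omega\Theta}H=O_\prec(\eta)h$ for all admissible $H$.
\end{lemma}

\begin{proof}
Let $J$ and $J'$ be the two halves. Form $\Theta'$ from $\Theta$ by replacing the columns in $J'$ with independent copies, and let $F=\Phi(\Theta')_J$. Then $F$ is independent of $\Theta_{J'}$ and $E(\Theta_JF^\T)=k_JN^\T$. Symmetry of $B^\T H$ gives $\Theta_{J'}^\T\Sigma H_J=H_{J'}^\T\Sigma\Theta_J$. Insert $I_p=k_{J'}^{-1}\Theta_{J'}\Theta_{J'}^\T-\Delta_{J'}$ in $\ip F{H_J}=\ip{\Omega F}{\Sigma H_J}$ and use this identity to obtain
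\begin{align}
\ip{\Phi_J}{H_J}-\ip{\Sigma N^\T\Omega\Theta_{J'}}{H_{J'}}
={}&\ip{\Phi_J-F}{H_J}-\ip{\Delta_{J'}}{\Sigma H_JF^\T\Omega}\notag\\
&+k_{J'}^{-1}\ip{\Theta_JF^\T-k_JN^\T}{\Sigma H_{J'}\Theta_{J'}^\T\Omega}\notag\\
&+(k_J/k_{J'}-1)\ip{\Sigma N^\T\Omega\Theta_{J'}}{H_{J'}}.\label{four}
\end{align}
Adding \eqref{four} to its version with the halves exchanged gives the quantity in the lemma. By Lemma \ref{atoms}, it suffices to show that each term on the right is $O_\prec(\eta)$ when its block of $H$ is replaced by a member $V$ of $\mathcal{V}_J$ or $\mathcal{V}_{J'}$, as appropriate.

Let $I$ index the nonzero columns of $V$ and put $A_1=\Sigma V_I$. Set $r=1$ if $V$ is of the first kind in Lemma \ref{atoms} and $r=k^{1/2}$ otherwise. In both cases,
\[
\|A_1\|_F\lesssim1,\qquad r\|A_1\|_F\lesssim\eta k^{1/2}.
\]

\emph{First term.} Given $\Theta_J$, the variables $\ip{\Phi_J}V$ and $\ip FV$ have the same distribution. Apply Lemma \ref{conc}(i) over the columns in $J'$. The largest change is $O_\prec(\epsilon)$ by (R2). Let $W$ be $V$ padded with zero columns. For $j\in J'$ we have $WP_j=W(P-I_b)_j$, and $\|U_j\|^2\prec s$. The right side of (R3), summed over $J'$, is therefore $O_\prec(\epsilon^2)$. Hence this term is $O_\prec(\epsilon)$.

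\emph{Second term.} The matrix $A=A_1F_I^\T\Omega$ is independent of $\Delta_{J'}$, and $\|A\|_F\prec s^{1/2}$. Each column of $F_I^\T\Omega$ has norm $O_\prec(r)$, by \eqref{entry} or (R1). Lemma \ref{basic}(iii) bounds this term by $O_\prec\{(s/b)^{1/2}+\eta\}$.

\emph{Third term.} Put $A_2=\Theta_I^\T\Omega$ and $A=A_1A_2$. These matrices depend only on $\Theta_{J'}$, so they are independent of $\Theta'$. Lemma \ref{basic}(i) gives $\|A\|_F\prec s^{1/2}$ and $r\|A_1^\T\Theta_J\|_F\prec\eta k$. It also gives $\|A_2Y\|_F\prec ry$ whenever $Y$ is independent of $\Theta_{J'}$ and $\|Y\|_F\prec y$.

Condition on $\Theta_{J'}$ and apply Lemma \ref{conc}(i) to $\zeta=\ip{\Theta_JF^\T}A$ as a function of $\Theta'$, with $U$ and $P$ also evaluated at $\Theta'$. We have
\[
\partial_{lj}\zeta=\ip{A^\T\Theta_J}{\partial_{lj}F}+x(AF)_{lj}+x(A\partial_{lj}F)_{lj},
\]
where the last two summands occur only for $j\in J$. We check that each summand has maximum $O_\prec(\eta k)$, and that $\rho$ times its sum of squares is $O_\prec(\eta^2k^2)$.

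The first is at most $\|A_1^\T\Theta_J\|_F\|A_2\partial_{lj}F\|_F\prec\eta k$ in absolute value. For its sum of squares, use (R3) with $W$ equal to $A^\T\Theta_J$ padded with zeros. Here $\|W\|_F^2\prec ks$ and
\[
\sum_j(U_j^\T WP_j)^2\le\|P\|^2\|A_1^\T\Theta_J\|_F^2\max_j\|A_2U_j\|^2\prec s\eta^2k^2.
\]
For the second, (R1) gives $\rho\|AF\|_F^2\prec\rho ks\le\epsilon^2k^2$. Every single replacement satisfies $\|A\partial F\|_F\prec\eta k^{1/2}$, so \eqref{entry} with $u=A^\T e_l$ gives $(AF)_{lj}\prec k^{1/2}\le\epsilon k$. The third is $O_\prec(r)\|A_1^\T e_l\|$. Its maximum is thus $O_\prec(\eta k^{1/2})$, and $\rho$ times its sum of squares is $O_\prec(\rho b\eta^2k)=O_\prec(\eta^2k^2)$. It follows that $\zeta-\ip{k_JN^\T}A\prec\eta k$, as required.

\emph{Fourth term.} Since $k_J/k_{J'}-1=O(1/b)$, this term is $O_\prec\{b^{-1}(sb)^{1/2}\}=O_\prec(\epsilon)$.
\end{proof}

\begin{lemma}\label{sharp}
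There is an $L\prec1$ such that, with overwhelming probability,
\[
\|H\|_F\le L\,(|\Theta+H|_1-|\Theta|_1)
\]
for every $H$ such that $B^\T H$ is symmetric and $\tr\{(B^\T\Theta)^{-1}B^\T H\}=0$.
\end{lemma}

\begin{proof}
Let $\mu=E|g|$. We first show that, for admissible $H$,
\begin{equation}\label{cert}
\ip{\mu U-\sigma}H\le\{1-2c_0+O_\prec(\eta)\}h.
\end{equation}
Since $N(\sigma)=\mu I_p$, Lemma \ref{regular} gives $N(\mu U-\sigma)=\mu(\Sigma^\circ+N_1)$, where $N_1$ is deterministic and $\|N_1\|\prec\epsilon$. We match the diagonal and the off-diagonal parts of this matrix separately.

Let $\tau=p^{-1}\tr(N_1)$ and let $d$ be the diagonal of $N_1-\tau I_p$. Define the Laplacian $(\mathcal{D}v)_i=\sum_l\Sigma_{il}^2(v_i-v_l)$. The matrix $e^{-t\mathcal{D}}$ is stochastic and the entries of $d$ sum to zero, so
\[
\|e^{-t\mathcal{D}}d\|_\infty\le\min(1,p^{1/2}e^{-\gamma t})\|d\|_\infty.
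\]
Hence $v=\int_0^\infty e^{-t\mathcal{D}}d\,dt$ satisfies $\mathcal{D}v=d$ and $\|v\|_\infty\prec\eta$. The matrix $\Upsilon=\Sigma\diag(v)-\diag(v)\Sigma$ is antisymmetric, and $\Sigma\Upsilon$ has diagonal $\mathcal{D}v$. Consequently $N_2=N_1-\tau I_p-\Sigma\Upsilon$ has zero diagonal, and $\|\Upsilon\|+\|N_2\|\prec\eta$.

For $i\ne l$, let $z_{il}=\sum_{m\ne i,l}\Sigma_{im}\sigma_{m1}$, which is symmetric with variance $O(\rho)$. Let $\Gamma_0$ have zero diagonal and
\[
(\Gamma_0)_{il}=\Sigma_{il}-E\psi(z_{il}+\Sigma_{il})=E\{\Sigma_{il}-\psi(z_{il}+\Sigma_{il})+\psi(z_{il})\}.
\]
The last integrand vanishes when $|z_{il}|\le c_0$ and is at most $2|\Sigma_{il}|$ in absolute value. Chebyshev's inequality gives $|(\Gamma_0)_{il}|\lesssim\rho|\Sigma_{il}|$. Taylor expansion gives $(\Gamma_0)_{il}=[1-E\psi'\{(\Sigma^\circ\sigma)_{i1}\}]\Sigma_{il}+O(\Sigma_{il}^2)$, so $\|\Gamma_0\|\lesssim1$.

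Define $Z$ by \eqref{Z} with $\Gamma=\Gamma_0+N_2$. It vanishes on $\G$, so $E(Z_{ij}\Theta_{ij})=0$. For $l\ne i$, independence and symmetry give
\[
E(Z_{ij}\Theta_{lj})=\rho\mu\{E\psi(z_{il}+\Sigma_{il})+\Gamma_{il}\}.
\]
Thus $N(Z)=\mu(\Sigma^\circ+N_2)$. The rows of $\Gamma$ have norm $O_\prec(\eta)$, so $\|Z\|_\infty\le1-2c_0+O_\prec(\eta)$.

The function $\Phi=\mu U-\sigma-Z-\mu(\tau I_p+\Sigma\Upsilon)\Theta$ is regular and has $N(\Phi)=0$. Lemma \ref{exchange} gives $\ip\Phi H=O_\prec(\eta)h$. Applied to $\Sigma\Upsilon\Theta$, for which $\Sigma N^\T\Omega=-\Sigma\Upsilon$, it also gives $2\ip{\Sigma\Upsilon\Theta}H=O_\prec(\eta)h$. Since $\ip\Theta H=0$ and $\ip ZH\le\|Z\|_\infty h$, we obtain \eqref{cert}.

Now let $H$ be as in the statement, and write $H=H_0+a\Theta$ with $H_0$ admissible. Both have the same $h$. From $\ip UH=0$ and $\ip U\Theta=sb$, we get $a=-\ip U{H_0}/(sb)$. By Lemma \ref{atoms}, $\|H_0\|_F=O_\prec(1)h$ and
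\[
\ip U{H_0}=O_\prec\{s^{1/2}+\eta(sb)^{1/2}\}h=O_\prec\{\eta(sb)^{1/2}\}h.
\]
Hence $\|H\|_F=O_\prec(1)h$. Lemma \ref{conc}(i) gives $|\Theta|_1=\mu sb+O_\prec\{(sb)^{1/2}\}$. Therefore, with overwhelming probability,
\[
|\Theta+H|_1-|\Theta|_1\ge h+\ip\sigma{H_0}+a|\Theta|_1
=h-\ip{\mu U-\sigma}{H_0}+O_\prec(\eta)h\ge c_0h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{exact} and \ref{stable}]
Work on the event that Lemma \ref{sharp} holds with $L=(\log p)^C$ and that $\|\Lambda\|\le1/2$. For a suitable $C$ and large $p$, it has probability at least $1-p^{-10}$. Let
\[
\Xi=\Omega(\hat B-B),\quad\Theta^0=\Omega\hat B=\Theta+\Xi,\quad Q=(B^\T\Theta)^{-1},\quad\hat Q=(\hat B^\T\Theta^0)^{-1}.
\]
Both $B$ and $\hat B$ have rank $b$ and norm $O(s^{1/2})$. Also $\|Q\|+\|\hat Q\|\lesssim s^{-1}$ and $\|Q-\hat Q\|\lesssim s^{-3/2}\|\hat B-B\|$.

Let $\phi(M)=\tr\{M^\T SM(\hat B^\T M)^{-1}\}$. The minimum of the objective along the ray through a feasible $M$ is
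\[
b\log\{\phi(M)+\lambda|M|_1\}-\log\det(\hat B^\T M)+b-b\log b,
\]
and it is attained at a single point. Choose $t>0$ so that $H=t\hat\Theta-\Theta^0$ satisfies $\tr(\hat Q\hat B^\T H)=0$. The arithmetic-geometric mean inequality gives $\det(t\hat B^\T\hat\Theta)\le\det(\hat B^\T\Theta^0)$. Optimality of $\hat\Theta$ then forces
\[
\phi(\Theta^0+H)+\lambda|\Theta^0+H|_1\le\phi(\Theta^0)+\lambda|\Theta^0|_1.
\]
The function $\phi$ is convex. Its gradient at $\Theta^0$ is $2S\Theta^0\hat Q-\hat B\hat Q(\Theta^0)^\T S\Theta^0\hat Q$, whose Frobenius norm is $O\{\|S\|(b/s)^{1/2}\}=O(\lambda s^{-1/2})$. Hence
\begin{equation}\label{upper}
|\Theta+H|_1-|\Theta|_1\le2|\Xi|_1+O(s^{-1/2})\|H\|_F.
\end{equation}

Put $H'=H+\Theta Q(\hat B-B)^\T H-a\Theta$, where $a=b^{-1}\tr\{(Q-\hat Q)\hat B^\T H\}$. Then $B^\T H'=\hat B^\T H-aB^\T\Theta$ is symmetric and $\tr(QB^\T H')=0$. Moreover,
\[
|H'-H|_1\le(pb)^{1/2}\|H'-H\|_F\lesssim(pb/s)^{1/2}\|\hat B-B\|\|H\|_F\le s^{-1/2}\|H\|_F.
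\]
Lemma \ref{sharp} for $H'$, together with \eqref{upper}, gives $\|H\|_F\lesssim L(|\Xi|_1+s^{-1/2}\|H\|_F)$. Since $Ls^{-1/2}\le L\epsilon^2\to0$, we conclude that $\|t\hat\Theta-\Theta\|_F\lesssim L|\Xi|_1$. This proves Theorem \ref{stable}. If $\hat B=B$, every minimizer lies on the ray through $\Theta$, and that ray contains only one minimizer. This proves Theorem \ref{exact}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Substituting a multiple of $\Theta$ in \eqref{rescale} gives $\tilde\Theta=(nb/\chi)\Theta$ with $\chi=\sum_{i=1}^n\|(\Theta^\T\Sigma\Theta)^{-1/2}\Theta^\T X_i\|^2$. Given $\Theta$, the $n$ vectors in this sum are independent and ${\rm N}_b(0,I_b)$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
As before, we may work along a sequence on which $s$ and $p/s$ exceed every power of $\log p$. Draw $\Omega$, independently of $\Theta$, with entries $\Omega_{il}=y_i^\T y_l/(3p)$, where $y_1,\dots,y_p$ are independent ${\rm N}_{4p}(0,I_{4p})$ vectors.

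\begin{lemma}\label{prior}
For an absolute constant $c>0$, ${\rm pr}(\Omega^{-1}\in\mathcal{P}_c)\to1$.
\end{lemma}

\begin{proof}
The extreme eigenvalues of this Wishart matrix converge in probability to $1/3$ and $3$. Each $\Sigma_{ii}$ is distributed as $3p/\chi^2_{3p+1}$, so a union bound gives the condition on the diagonal.

Fix $i\ne l$ and condition on $y_i$ and $y_l$, whose squared norms exceed $3p$ except with exponentially small probability. For a small constant $c'$, the events $\min(\Omega_{im}^2,\Omega_{lm}^2)\ge c'/p$, $m\ne i,l$, are independent and have probability at least $3/4$. With probability tending to one, at least $p/2$ of them occur for every pair $(i,l)$. Averaging $(d_i-d_l)^2\le2(d_i-d_m)^2+2(d_l-d_m)^2$ over those $m$ gives
\[
(d_i-d_l)^2\lesssim\sum_m\{\Omega_{im}^2(d_i-d_m)^2+\Omega_{lm}^2(d_l-d_m)^2\}.
\]
Summing over $(i,l)$ shows that the gap computed from $\Omega$ is bounded away from zero. By the comparison following Theorem \ref{exact}, so is $\gamma$.
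\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Condition on $\G$. With probability tending to one, $|T_j|\ge3s/4$ for all $j$, and then $\Theta$ has rank $b$ almost surely. Let $\Psi=3pI_p+\sum_iX_iX_i^\T$. The joint density of the entries of $\Theta$ in $\G$, of $\Omega$ and of the sample is proportional to
\begin{equation}\label{density}
\det(\Omega)^{(3p+n-1)/2}\exp\{-\|\Theta\|_F^2/2-\tr(\Psi\Omega)/2\}.
\end{equation}

For each $j$, choose $b$ pivot indices in $T_j$, and call the other entries of $\theta_j$ free. The pivot rows of $B$ form an invertible matrix almost surely. Indeed, its determinant is a polynomial in the symmetric matrix $\Sigma$, and this polynomial is nonzero because some symmetric orthogonal matrix exchanges any two subspaces of equal dimension. By \eqref{schur}, we can therefore change variables from $(\Theta,\Omega)$ to $(B,B^\T\Theta,\Omega_0)$ and the free entries, choosing $B_\perp$ as a locally smooth function of $B$.

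We compute the Jacobian first with all $pb$ entries of $\Theta$ varying. The map $(\Theta,\Omega)\mapsto(B,\Omega)$ has Jacobian $\det(\Omega)^{-b}$. For fixed $B$, the map $\Omega\mapsto(B^\T\Theta,B_\perp^\T\Theta,B_\perp^\T\Omega B_\perp)$ is linear, and replacing its last component by the Schur complement $\Omega_0$ has Jacobian one. For fixed $(B,B^\T\Theta)$, the map from $B_\perp^\T\Theta$ to the free entries is an affine bijection whose linear part depends only on $B$. By the determinant formula in \eqref{schur}, the total Jacobian is a function of $(B,B^\T\Theta,\Omega_0)$. The entries of $\Theta$ outside $\G$ are coordinates in both systems, so the same Jacobian applies when they are held at zero.

Now condition on $\G$, the sample, $B$, $B^\T\Theta$ and $\Omega_0$, which fixes $\bar\Theta$. The matrix $\Theta$ ranges over a translate of
\[
\mathcal{N}=\{H:H=[H]_\G,\ B^\T H=0\},\qquad m=\dim\mathcal{N}=|\G|-b^2\ge sb/4.
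\]
By \eqref{schur} and \eqref{density}, its conditional density is proportional to
\[
\exp\left[-\|\Theta\|_F^2/2-\tr\{\Theta^\T\Psi\Theta(B^\T\Theta)^{-1}\}/2\right].
\]
This is Gaussian, with variance at least $v=\{1+\|\Psi\|\|(B^\T\Theta)^{-1}\|\}^{-1}$ in every direction of $\mathcal{N}$. Project $\Theta$ onto the part of $\mathcal{N}$ orthogonal to $\bar\Theta$. A shift cannot increase the probability that a centered Gaussian vector lies in a centered ball, so $\min_t\|t\bar\Theta-\Theta\|_F^2$ is conditionally stochastically at least $v\chi^2_{m-1}$.

Finally, extend $\Theta$ to $\lceil\max(s,p/s)\rceil$ columns and apply Lemma \ref{basic}(iv) with $\Sigma=I_p$. With probability tending to one, the eigenvalues of $\Theta^\T\Theta$ lie in $[s/2,2s]$. Together with Lemma \ref{prior}, this gives $\|\Theta\|_F^2\le2sb$ and $\|(B^\T\Theta)^{-1}\|\le8/s$. The usual bound on the norm of a Gaussian matrix gives $\|\Psi\|\lesssim n+p$, so $v\gtrsim s/(n+p)$. Thus, with probability tending to one under the prior,
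\[
\min_t\|t\bar\Theta-\Theta\|_F^2\gtrsim\frac{s}{n+p}\|\Theta\|_F^2.
\]
By Lemma \ref{prior}, the prior mass of $\mathcal{P}_c$ tends to one. For large $p$, some member of $\mathcal{P}_c$ therefore gives this event probability at least $0.9$.
\end{proof}

\end{document}
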